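# Sharp Limits of Convex Relaxation for Optimal Power Flow in Bipolar Direct Current Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—Gan and Low showed that the optimal power flow (OPF) problem in a direct current (DC) network has an exact second-order cone programming (SOCP) relaxation when voltage upper bounds do not bind. Their model has an ideal return conductor. We determine how much of this result survives in meshed bipolar networks whose neutral has $\theta>0$ times the resistance of a pole conductor and is grounded only at the substation. Our networks have pole-to-neutral loads, a uniform voltage lower bound $\alpha\in(0,1)$, and no generators, line limits, or voltage upper bounds. Let $\beta=1+\theta(1-\alpha)/(1+\theta)$. We prove that 1) an SOCP finds a power flow that exceeds load ratings by a factor of at most $(\alpha+\beta)^2/(4\alpha\beta)$ and earns at least $\alpha/\beta$ of the optimal linear utility; 2) improving either constant is NP-hard; and 3) with fixed loads, a feasible power flow is unique and easy to compute if $\alpha>(1+2\theta)/(2+2\theta)$, while feasibility is NP-hard below this threshold. Neither constant in 1) tends to one as $\theta\to0$.

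**Index Terms**—Bipolar direct current networks, exact relaxation, hardness of approximation, optimal power flow.

## I. INTRODUCTION

Direct current (DC) microgrids are often bipolar, with a positive, a neutral, and a negative conductor [1]. This layout has three attractions. 1) It offers two voltage levels. 2) It halves the voltage to ground. 3) One pole can keep operating when the other fails. In return, the poles are coupled through the neutral.

The theory of optimal power flow (OPF) in DC networks has been developed for a simpler model, with one voltage per bus and an ideal return. In that model, convex relaxation is exact if loads may be over-satisfied without limit [2]. Gan and Low [3] removed this assumption. Their second-order cone programming (SOCP) relaxation is exact on every topology if voltage upper bounds do not bind, and also if these bounds are uniform and injection lower bounds are negative. Li *et al.* [4] extended the second result to stand-alone microgrids. Jeeninga *et al.* [5] characterized the convex set of solvable demands.

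Less is known when the return is not ideal. Barabanov *et al.* [6] gave a semidefinite necessary condition for solvability of general linear circuits with constant-power loads, which is sufficient for up to two loads. For bipolar networks there are OPF formulations [7], convex models with iterative bound tightening [8], and fixed-point power flow methods [9]. We know of no worst-case approximation guarantee or hardness result for bipolar OPF. Earlier hardness results for OPF rest on alternating current [10], [11] or on discrete loads [12].

Since [3] cites bipolar microgrids among its motivations, three questions arise:

1) *Exactness*: Does some tractable relaxation remain exact when the neutral has resistance?
2) *Approximation*: If not, how much must be given up?
3) *Fixed loads*: Is the problem tractable when nothing is left to control?

*Summary of Contributions:* We answer these questions in the setting most favorable to [3], namely continuous loads, no generators, no line limits, and no voltage upper bounds. The neutral is grounded only at the substation, and its resistance is $\theta$ times that of a pole conductor.

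First, we give an SOCP with two guarantees that hold on every topology. One bounds the excess of each load over its rating, and the other bounds the loss of utility.

Second, and mainly, we prove that both guarantees are optimal among all polynomial-time algorithms unless P = NP. This holds for every $\theta>0$ and every voltage lower bound. For equal conductors and a 5% permitted voltage drop, the best guaranteed fraction of the optimal utility is 92.7%. With an ideal neutral it is 100%.

Third, for fixed loads we locate the voltage lower bound at which feasibility becomes NP-hard. For equal conductors it is three quarters of the nominal voltage.

Section II formulates the problem and Section III gives the SOCP. Section IV states the lower bounds, Section V treats fixed loads, and Section VI evaluates the constants. The theorems are proved in the Appendix.

## II. OPTIMAL POWER FLOW PROBLEM

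### A. Power Flow Model

Consider a connected network with substation $0$ and buses $1,\dots,n$. On a line $i\sim j$, each pole conductor has admittance $y_{ij}>0$ and the neutral has resistance $\theta/y_{ij}$. The substation holds the three conductors at $1$, $0$, and $-1$.

Each bus $i\ne0$ has two *ports*. Port $+$ lies between the positive conductor and the neutral, and port $-$ lies between the neutral and the negative conductor. Port $\sigma$ has voltage $U_i^\sigma$, draws current $I_i^\sigma\ge0$, and consumes $d_i^\sigma=U_i^\sigma I_i^\sigma$. We also index ports by a single letter $k$.

Let $G$ be the inverse of the weighted Laplacian with row and column $0$ deleted. We use the standard facts that $0\le G_{ij}\le G_{ii}$, and that $G_{ii}$ is at most the resistance of any path from $i$ to $0$.

Put $\phi^\sigma=GI^\sigma$. The three conductors are at potentials $1-\phi^+$, $\theta(\phi^+-\phi^-)$, and $-1+\phi^-$. Hence

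$$U^\sigma=1-(1+\theta)\phi^\sigma+\theta\phi^{-\sigma}.\tag{1}$$

Equivalently, $U_0^\sigma=1$ and

$$\sum_{j:j\sim i}y_{ij}(U_j^\sigma-U_i^\sigma)=(1+\theta)I_i^\sigma-\theta I_i^{-\sigma},\qquad i\neq0.\tag{2}$$

The substation supplies the power $p_0=\sum_kI_k$. When $\theta=0$, (2) consists of two independent copies of the model in [3].

### B. Optimal Power Flow Problem

Port $k$ has load limits $0\le\underline d_k\le\overline d_k$ and a utility $u_k\ge0$ per unit of power. We call $\overline d_k$ its *rating*. A port without a load has rating zero. Let $\pi\ge0$ be the price of energy, and let $\mathcal U(I)=\sum_ku_k\min\{d_k,\overline d_k\}$. The problem is

$$\textbf{OPF:}\quad\min_{I\ge0}\ \pi p_0-\mathcal U(I)\quad\text{s.t. (1)},\quad U_k\ge\alpha,\quad\underline d_k\le U_kI_k\le\overline d_k.$$

All data are rational. The parameters $\theta$ and $\alpha\in(0,1)$ are fixed constants.

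*Definition 1:* A vector $I\ge0$ is *$(\gamma,\epsilon)$-feasible* if the voltages (1) satisfy $U\ge\alpha$ and $(1-\epsilon)\underline d_k\le U_kI_k\le\gamma\overline d_k$ for all $k$.

Such a point obeys the circuit laws and the voltage limits exactly. The factor $\gamma\ge1$ is a bounded form of load over-satisfaction, and $\epsilon$ is a numerical tolerance. Consumption above a rating earns no utility.

Define

$$\beta=1+\frac{\theta(1-\alpha)}{1+\theta},\qquad\gamma^*=\frac{(\alpha+\beta)^2}{4\alpha\beta},\qquad\rho^*=\frac\alpha\beta,\qquad\alpha^*=\frac{1+2\theta}{2+2\theta}.$$

*Lemma 1:* If $I\ge0$ and $U\ge\alpha$, then $U\le\beta$ and $0\le\phi^\sigma\le1-\alpha$.

*Proof:* Equation (1) gives

$$(1+\theta)U^\sigma+\theta U^{-\sigma}=(1+2\theta)(1-\phi^\sigma).\tag{3}$$

Both claims follow from (3), $\phi^\sigma\ge0$, and $U\ge\alpha$. ∎

Since $\beta<2-\alpha$, the upper limit of a symmetric voltage band never binds in these networks.

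## III. SOCP RELAXATION

The result whose limits we study is the following.

*Proposition 1 ([3, Theorem 1]):* In a network with an ideal return, no voltage upper bounds, and a strictly increasing substation cost, every optimal solution of the SOCP relaxation of [3] is a power flow. The injection sets and the other costs may be arbitrary.

Thus OPF is solved exactly by a convex program when $\theta=0$ and $\pi>0$. A resistive neutral destroys convexity already on one line.

*Example 1:* Take one line with $y=1$, $\theta=1$, and $\alpha=0.9$. The currents $(I^+,I^-)=(0.05,0)$ and $(0.1,0.1)$ respect the voltage limits. They serve the loads $(0.045,0)$ and $(0.09,0.09)$.

The midpoint $(0.0675,0.045)$ of these loads cannot be served. It would require $I^-\le0.05$, and hence

$$d^+=U^+(1+I^--U^+)/2\le0.0675.$$

Equality forces $I^-=0.05$ and $U^+=0.9$. Then $U^-=0.975$, so $d^-\ne0.045$.

For $\theta>0$ we keep the currents as variables, so that the circuit laws are linear:

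$$\begin{aligned}\textbf{SOCP:}\quad\min_{I\ge0,\ x\ge0}\ &\pi p_0-\sum_ku_kx_k\\ \text{s.t. }&(1),\quad U_k\ge\alpha,\quad U_kI_k\ge\underline d_k,\\ &\alpha\beta I_k\le\overline d_k(\alpha+\beta-U_k),\\ &x_k\le\overline d_k,\quad x_k\le\alpha I_k.\end{aligned}$$

The lower load limit is a rotated second-order cone. The upper limit is relaxed by the secant of $1/U$ over $[\alpha,\beta]$.

*Theorem 1:* Suppose that OPF is feasible. Then SOCP has an optimal solution, and every optimal $\hat I$ is $(\gamma^*,0)$-feasible and satisfies

$$\pi p_0(\hat I)-\mathcal U(\hat I)\le\pi p_0(I)-\rho^*\mathcal U(I)\quad\text{for every feasible }I.\tag{4}$$

A $(\gamma^*,\epsilon)$-feasible point satisfying (4) can be computed in time polynomial in the input size and $1/\epsilon$.

Theorem 1 is proved in Appendix A. With $u=0$ it matches the optimal supply cost. With $\pi=0$ it earns $\rho^*$ of the optimal utility.

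*Related Work:* Envelopes of bilinear terms go back to McCormick [13] and are applied to bipolar OPF in [8]. We claim no novelty for this device. The next section shows that nothing more elaborate improves on it in the worst case.

## IV. LOWER BOUNDS

*Theorem 2:* Fix $\theta>0$, $\alpha\in(0,1)$, and $1\le\gamma<\gamma^*$. There is an $\epsilon_0>0$ such that it is NP-hard to distinguish feasible instances from instances with no $(\gamma,\epsilon_0)$-feasible point.

Theorem 2 concerns feasibility alone, so it applies to every cost function. Unless P = NP, no tractable relaxation extends Proposition 1 to any $\theta>0$. The theorem is proved in Appendix C.

*Theorem 3:* Fix $\theta>0$, $\alpha\in(0,1)$, $\gamma\ge1$, and $\rho>\rho^*$. There is an $\epsilon_0>0$ such that, given an instance and a number $M>0$, it is NP-hard to distinguish the following cases:

- some feasible point has utility at least $M$;
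- every $(\gamma,\epsilon_0/n)$-feasible point has utility less than $\rho M$.

Theorem 3 shows that extra over-satisfaction does not buy back the lost utility. It is proved in Appendix D.

*Corollary 1:* Assume P ≠ NP, and fix $\theta>0$, $\alpha\in(0,1)$, $\gamma\ge1$, and $\rho\ge0$. Consider the task of finding, for a feasible instance with $\pi=0$, a $(\gamma,\epsilon)$-feasible point with at least $\rho$ times the optimal utility. This can be done in time polynomial in the input size and $1/\epsilon$ if and only if

$$\gamma\ge\gamma^*\quad\text{and}\quad\rho\le\rho^*.$$

*Proof:* Sufficiency is Theorem 1. For necessity, run the algorithm for its time bound and check its output. This would decide the problem in Theorem 2 or Theorem 3. ∎

The mechanism behind both theorems is visible in (3). Once the loading of the positive pole is held in place, a lower bound on $U^+$ acts as an upper bound on $U^-$. Small loads elsewhere in the network then create the binding, nonuniform upper bounds that the conditions of [3] exclude.

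## V. FIXED LOADS

Suppose now that $\underline d=\overline d=d$. Let $Z(U)$ be the right-hand side of (1) evaluated at $I_k=d_k/U_k$.

*Theorem 4:* Fix $\theta>0$ and $\alpha\in(0,1)$, and let all loads be fixed.

a) If $\alpha>\alpha^*$, there is at most one feasible point. When it exists, the iteration $U\leftarrow\max\{\alpha,Z(U)\}$, started at $U=1$, converges to it. Each step multiplies the maximum-norm error by at most $(1+2\theta)(1-\alpha)/\alpha<1$.

b) If $\alpha<\alpha^*$, there is an $\epsilon_0>0$ such that it is NP-hard to distinguish feasible instances from instances with no $(1+\epsilon_0,\epsilon_0)$-feasible point.

Theorem 4 is proved in Appendix E. Part a) is a contraction argument for the usual fixed-point iteration, as in [9]. Part b) shows that its voltage threshold cannot be lowered by any efficient method.

Part a) also shows that Theorems 2 and 3 are not caused by multiple power flow solutions. They hold for $\alpha>\alpha^*$, where each load vector has at most one feasible power flow.

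## VI. NUMERICAL VALUES

Table I evaluates the thresholds. The first row is the case covered by [3].

**TABLE I. BEST POLYNOMIAL-TIME GUARANTEES**

| Neutral | $\alpha$ | Excess over rating | Fraction of utility | Fixed loads are hard for |
|---|---|---|---|---|
| $\theta=0$ | any | 0 | 100% | no $\alpha$ |
| $\theta\to0^+$ | 0.95 | 0.066% | 95.0% | $\alpha<1/2$ |
| $\theta=1$ | 0.95 | 0.144% | 92.7% | $\alpha<3/4$ |
| $\theta=1$ | 0.90 | 0.595% | 85.7% | $\alpha<3/4$ |
| $\theta=2$ | 0.95 | 0.177% | 91.9% | $\alpha<5/6$ |

The unavoidable excess is of second order in the permitted voltage drop, whereas the loss of utility is of first order. Both jump at $\theta=0$. The tolerances $\epsilon_0$ in our proofs shrink as $\theta\to0$.

## VII. CONCLUSION

The exactness theorem of Gan and Low does not extend to bipolar networks with any positive neutral resistance unless P = NP, even with loads only. For linear utilities, the achievable guarantees are exactly $\gamma\ge\gamma^*$ and $\rho\le\rho^*$, and one SOCP attains both.

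These are worst-case results. The hard instances are meshed and contain lines of very different admittances. We prove no hardness for radial networks, and we do not settle the boundary case $\alpha=\alpha^*$ of Theorem 4.

## APPENDIX

Constants in $O(\cdot)$ depend only on $\theta$ and $\alpha$, and in Appendix C also on $\gamma$. We write $\mu=\theta/(1+\theta)$.

### A. Proof of Theorem 1

For $U\in[\alpha,\beta]$,

$$\alpha\beta\le U(\alpha+\beta-U)\le(\alpha+\beta)^2/4.\tag{5}$$

Let $I$ be feasible for OPF, and put $x_k=\rho^*d_k$. By Lemma 1 and the left inequality in (5), $(I,x)$ is feasible for SOCP. Its objective value is the right-hand side of (4). The feasible set of SOCP is compact, so an optimum exists.

Let $(\hat I,\hat x)$ be feasible for SOCP. Lemma 1 applies to it, and the right inequality in (5) gives $\hat U_k\hat I_k\le\gamma^*\overline d_k$. Also $\hat x_k\le\min\{\hat U_k\hat I_k,\overline d_k\}$. Hence an optimal solution satisfies (4).

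For the running time, replace each cone by the tangent inequalities

$$I_k\ge\underline d_k(2\omega-U_k)/\omega^2,$$

where $\omega$ ranges over a grid of $[\alpha,\beta]$ with spacing at most $\alpha\epsilon$ and $\epsilon\le1$. The cone implies these inequalities. Conversely, the nearest grid point gives

$$U_kI_k\ge\underline d_k\bigl(1-(U_k-\omega)^2/\omega^2\bigr)\ge(1-\epsilon)\underline d_k.$$

The result is a linear program of polynomial size, and the rest of the argument is unchanged. ∎

### B. Imposing Linear Inequalities

For $T\in(\alpha,\beta]$, put $U_T=\max\{\alpha,T/2\}$ and

$$q(T)=U_T(T-U_T)=\max_{U\ge\alpha}U(T-U)\le1.$$

A *sensor* is specified by a pole $\sigma$, a threshold $T$, and a probability vector $\lambda$ on existing buses. It is a new bus $s$, joined to each bus $i$ with $\lambda_i>0$ by a line of admittance $\eta\lambda_i$. Here $\eta>0$ is small. Its port $-\sigma$ has no load, and its port $\sigma$ has lower load limit $\eta q(T)/(1+\theta)$.

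Write $A^\pm=\sum_i\lambda_iU_i^\pm$, and let $I_s$ be the sensor's current. By (2),

$$U_s^\sigma=A^\sigma-(1+\theta)I_s/\eta,\qquad U_s^{-\sigma}=A^{-\sigma}+\theta I_s/\eta.\tag{6}$$

*Lemma 2:* At every $(\gamma,\epsilon)$-feasible point, each sensor satisfies $A^\sigma\ge T-\epsilon/\alpha$.

*Proof:* By (6), $U_s^\sigma(A^\sigma-U_s^\sigma)\ge(1-\epsilon)q(T)$. By the definition of $q$, $U_s^\sigma(T-U_s^\sigma)\le q(T)$. Subtracting gives $U_s^\sigma(T-A^\sigma)\le\epsilon$. ∎

A *list* is a set of $S$ inequalities in variables $w_1,w_1',\dots,w_m,w_m'$, where $m\ge1$. Each inequality says that a given convex combination of the variables is at least, or at most, a given $t\in[\alpha,\beta]$.

*Lemma 3:* Let $\theta>0$. There is a constant $C=C(\theta,\alpha)$ with the following property. From a list and rationals $0<\xi\le\nu\le1$, one can construct in polynomial time an instance with buses $j$ and $j'$ for $j=1,\dots,m$. Port $-$ of $j'$ has rating $(\nu+\xi)/(1+\theta)$, and the following hold.

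a) Suppose $(w,w')$ satisfies the list and, with $z=w-w'$,

$$z_j\ge0,\qquad w_j'\ge\alpha+\xi,\qquad w_j+z_j\le\beta,\qquad w_j'z_j\le\nu.\tag{7}$$

Then some feasible point has $(1+\theta)I_{j'}^-=z_j$ and $|U_{j'}^--w_j'|\le\xi$ for all $j$.

b) At any $(\gamma,\xi)$-feasible point, put $w_j=U_j^-$, $w_j'=U_{j'}^-$, and $z_j=(1+\theta)I_{j'}^-$. Then every inequality of the list holds up to an additive error $C\xi$, and

$$|w_j-w_j'-z_j|\le\xi,\qquad w_j'z_j\le\gamma(\nu+\xi).\tag{8}$$

*Proof:* Put $N=m+S+1$ and $\eta=c_0\xi/N^2$, where $c_0=c_0(\theta,\alpha)$ is small. Put $\Phi=(1-\alpha)/(1+\theta)$, so that

$$\alpha=1-(1+\theta)\Phi,\qquad\beta=1+\theta\Phi.$$

*Construction.* Join a hub $h$ to bus $0$ by a line of resistance $\eta$. Join each $j$ to $h$, and each $j'$ to $j$, by lines of unit resistance. Call this tree, without bus $0$, the *core*. It carries the following loads, all with lower limit zero:

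- port $+$ of $h$, with rating $2/\eta$;
- port $-$ of $j$, with rating $2$;
- port $-$ of $j'$, with rating $(\nu+\xi)/(1+\theta)$.

Attach the following sensors, each with rating $4\eta$:

- for an inequality "$\ge t$", a $-$ sensor with the same weights and threshold $t-\xi$;
- for an inequality "$\le t$", a $+$ sensor with the same weights and threshold $\alpha+\mu(\beta-t)-\xi$;
- a $-$ sensor on $h$ alone, with threshold $\beta-\xi$.

Omit a sensor if its threshold is at most $\alpha$. The conclusion of Lemma 2 then holds trivially. There are at most $N$ sensors.

*Proof of b).* Lemma 2 handles the inequalities "$\ge t$". Applied to the hub sensor, it gives

$$1+\theta\phi_h^+\ge U_h^-\ge\beta-O(\xi),$$

so $\phi_h^+\ge\Phi-O(\xi)$. The hub separates all other buses from bus $0$, and $I^+\ge0$. Hence $\phi_i^+\ge\phi_h^+$ for all $i\ne0$.

Now apply (3), noting that $(1+2\theta)(1-\Phi)=(1+\theta)\alpha+\theta\beta$. This gives

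$$U_i^+\le\alpha+\mu(\beta-U_i^-)+O(\xi).$$

Average this with the weights of an inequality "$\le t$" and apply Lemma 2 to its sensor. We obtain $\mu(A^--t)\le O(\xi)$. Since $\mu>0$, the inequality holds up to $C\xi$.

Finally, consider (2) at port $-$ of $j'$. By Lemma 1, the sensor lines contribute at most $2\eta N\le\xi$ in absolute value. This gives the first part of (8). The second part is the upper load limit.

*Proof of a).* Set

$$I_{j'}^-=\frac{z_j}{1+\theta},\qquad I_j^-=\frac{\beta-w_j-z_j}{1+\theta},\qquad I_s=\frac{\eta(T-U_T)}{1+\theta}.$$

These currents are nonnegative. Moreover $I_s\le2\eta$ and $I_j^-+I_{j'}^-\le(\beta-\alpha)/(1+\theta)\le1$.

The quantity $\phi_h^\sigma$ equals $\eta$ times the total current on pole $\sigma$. Hence $\phi_h^-=O(\eta N)$. For small $c_0$ we can also choose $I_h^+\in[0,1/\eta]$ so that $\phi_h^+=\Phi-4\eta N$.

Write $\phi^\sigma=\phi_h^\sigma+\psi^\sigma$, where $\psi^\sigma$ is the corresponding quantity in the network grounded at $h$. Every core bus is within resistance $2$ of $h$. So on the core, $0\le\psi^+\le4\eta N$ and $0\le\psi^-\le O(N)$. At a sensor, $\psi^-$ exceeds a weighted average of core values by at most $2$. It follows that the sensor lines carry a total current $O(\eta N^2)$ on the negative pole.

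Regard these currents as extra draws on the core tree. Then, up to an error $O(\eta N^2)$, $\psi^-$ equals $(\beta-w_j)/(1+\theta)$ at $j$ and $(\beta-w_j')/(1+\theta)$ at $j'$.

Let $\tilde w$ denote $\beta$, $w_j$, and $w_j'$ at $h$, $j$, and $j'$, respectively. For small $c_0$, (1) gives on the core

$$|U^--\tilde w|\le\xi,\qquad|U^+-\alpha-\mu(\beta-\tilde w)|\le\xi.\tag{9}$$

By (7) and (9), $U^-\ge\alpha$ on the core. Also $U^+\ge\alpha$ there, since $\phi^+\le\Phi$ and $\phi^-\ge0$.

By (9) and the list, every sensor has $A^\sigma\ge T$. Then (6) gives $U_s^\sigma\ge U_T\ge\alpha$ and $U_s^{-\sigma}\ge\alpha$, and the sensor meets its lower load limit.

Lemma 1 now gives $U<2$ everywhere, so the ratings at $h$, at each $j$, and at the sensors are respected. The rating at $j'$ is respected by (7), (9), and $z_j\le1$. ∎

In the next two proofs, $\nu>0$ is a small rational constant and

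$$w_H=\beta-2\nu/\alpha,\qquad w_L=\alpha+2\nu/\alpha.$$

### C. Proof of Theorem 2

We use the following theorem of Austrin, Guruswami, and Håstad [14]. For every fixed integer $g\ge1$, given a CNF formula with $2g+1$ literals per clause, it is NP-hard to distinguish two cases:

- some assignment makes at least $g$ literals true in every clause;
- the formula is unsatisfiable.

Put $a=(\alpha+\beta)/2$ and $r=(\beta-\alpha)/2$. Since $\gamma<\gamma^*=a^2/(\alpha\beta)$, we can fix $\tau\in(0,a)$ with

$$\frac{\gamma}{a-\tau}<\frac a{\alpha\beta}.\tag{10}$$

Fix $g$ with $r/(2g+1)<\tau/2$, and let $\epsilon_0=\xi=\nu^2$.

Index $j$ by the literals, and let $\bar j$ be the negation of $j$. Apply Lemma 3 to the list that contains, for every variable and every clause $Q$,

$$\frac{w_j+w_{\bar j}}2\ge a,\qquad\frac{w_j'+w_{\bar j}'}2\le a-\frac{\nu a}{w_Hw_L},\qquad\frac1{2g+1}\sum_{j\in Q}w_j\ge a-\frac r{2g+1}.$$

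Suppose an assignment makes at least $g$ literals true in every clause. Put $w_j=w_H$ for true literals and $w_j=w_L$ for false ones. Put $z_j=\nu/w_j$ and $w_j'=w_j-z_j$. Since $w_H+w_L=2a$, the first two families hold with equality. The third family holds as well. Since $z_j\le\nu/\alpha$, (7) holds for small $\nu$. So the instance is feasible.

Conversely, take a $(\gamma,\xi)$-feasible point, and call a literal *high* if $w_j\ge a-\tau$. By Lemma 3 b), every clause contains a literal with $w_j\ge a-\tau/2-C\nu^2$. For small $\nu$, this literal is high.

The first two families and (8) give

$$\frac{z_j+z_{\bar j}}{2\nu}\ge\frac a{\alpha\beta}-O(\nu).$$

On the other hand, (8) gives $z_j=O(\nu)$ and $w_j'\ge w_j-O(\nu)$. Therefore

$$\frac{z_j}\nu\le\frac\gamma{w_j}+O(\nu).$$

If both $j$ and $\bar j$ were high, these bounds would contradict (10) for small $\nu$. So all high literals can be made true together, and the formula is satisfiable. ∎

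### D. Proof of Theorem 3

We use two known results.

- For every $\delta>0$, it is NP-hard to distinguish $m$-vertex graphs with an independent set of size at least $m^{1-\delta}$ from those with no independent set larger than $m^\delta$ [15], [16].
- A graph with no $K$-clique and no independent set of size $s$ has fewer than $\binom{K+s-2}{K-1}\le s^{K-1}$ vertices [17].

Fix a large integer $K$, and put $\delta=1/(K+1)$. Given a graph on $m$ vertices, put

$$\ell=\lceil m^{1-\delta}\rceil,\qquad\xi=\nu^2/m,\qquad\bar w=w_L+(w_H-w_L)\ell/m.$$

Index $j$ by the vertices, and apply Lemma 3 to the list

$$\frac1K\sum_{j\in Q}w_j\le w_L+\frac{w_H-w_L}K\quad\text{for every $K$-clique }Q,$$

$$\frac1m\sum_jw_j\le\bar w,\qquad\frac1m\sum_jw_j'\ge\bar w-\frac{\nu\ell}{m\beta}.$$

The list has polynomial size because $K$ is fixed. Give port $-$ of each $j'$ the utility $1+\theta$, and give all other ports utility zero. Put $M=\ell\nu(1-4\nu/\alpha)$ and $\epsilon_0=\nu^2$. Note that $\epsilon_0/n\le\xi$.

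Suppose $X$ is an independent set of size $\ell$. Put $(w_j,z_j)=(w_H,\nu/\beta)$ on $X$ and $(w_j,z_j)=(w_L,0)$ elsewhere, with $w'=w-z$. A clique meets $X$ at most once, so the list holds. Condition (7) holds for small $\nu$. Lemma 3 a) gives a feasible point with utility at least

$$\ell\,\frac\nu\beta\Bigl(w_H-\frac\nu\beta-\xi\Bigr)\ge M.$$

Now suppose that no independent set is larger than $m^\delta$, and take a $(\gamma,\xi)$-feasible point. The last two inequalities of the list and (8) give

$$\sum_jz_j\le\frac{\nu\ell}\beta+(2C+1)\nu^2\le\frac{\nu\ell}\beta\bigl(1+O(\nu)\bigr).$$

Let $Y=\{j:w_j>w_L+2(\beta-\alpha)/K\}$. If $C\nu^2\le(\beta-\alpha)/K$, then $Y$ contains no $K$-clique. Hence

$$|Y|\le(m^\delta+1)^{K-1}=o(\ell).$$

Each $j\in Y$ earns at most $\nu+\xi\le2\nu$. Each $j\notin Y$ earns at most $w_j'z_j$, where $w_j'\le w_j+\xi\le\alpha+O(1/K+\nu)$. The total utility is therefore at most

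$$\ell\nu\Bigl(\frac\alpha\beta+O(1/K+\nu)+o(1)\Bigr).$$

Choose $K$ large and then $\nu$ small. The bound is then less than $\rho M$ for all large $m$. Graphs of bounded size can be decided directly. ∎

### E. Proof of Theorem 4

*Part a).* Let $U$ be feasible, with currents $I$, and let $U'\ge\alpha$ be arbitrary. Then

$$|d_k/U_k'-I_k|=I_k|U_k-U_k'|/U_k'\le I_k\|U-U'\|_\infty/\alpha.$$

Since $G\ge0$, (1) and Lemma 1 give, componentwise,

$$|Z(U')^\sigma-U^\sigma|\le\frac{(1+\theta)\phi^\sigma+\theta\phi^{-\sigma}}\alpha\|U-U'\|_\infty\le\frac{(1+2\theta)(1-\alpha)}\alpha\|U-U'\|_\infty.$$

The factor is less than one exactly when $\alpha>\alpha^*$. Taking the maximum with $\alpha$ does not increase the error, which proves convergence. Taking $U'$ to be a second feasible point proves uniqueness.

*Part b).* Put $\kappa=1+2\theta$, so that $\alpha^*=\kappa/(\kappa+1)>1/2$. For a small rational $\delta>0$, put

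$$b=\frac{(\alpha^*)^2-\delta^2}\kappa=\alpha^*(1-\alpha^*)-\frac{\delta^2}\kappa.$$

Consider a bus joined only to the substation, by a unit line, with load $b$ on both ports. Its power flows are the zeros of

$$F^\sigma(U^+,U^-)=1-U^\sigma-(1+\theta)b/U^\sigma+\theta b/U^{-\sigma}.$$

We pass to sum and difference coordinates, as in [18]. Let $\bar U=(U^++U^-)/2$, $D=(U^+-U^-)/2$, and $\Pi=U^+U^-$. Then

$$\frac{F^++F^-}2=1-\bar U-\frac{b\bar U}\Pi,\qquad\frac{F^+-F^-}2=D\Bigl(\frac{\kappa b}\Pi-1\Bigr).\tag{11}$$

So $F$ has exactly four positive zeros:

$$(\alpha^*+\delta,\alpha^*-\delta),\qquad(v,v),\qquad(\alpha^*-\delta,\alpha^*+\delta),\qquad(1-v,1-v).$$

Here $v>\alpha^*$ is the larger root of $v(1-v)=b$, and $v-\alpha^*=O(\delta^2)$. Fix $\delta$ so that

$$v-\alpha^*\le\delta/100,\qquad\alpha^*-2\delta>\max\{\alpha,1-\alpha^*\},\qquad\alpha^*+2\delta<1.$$

Call the first zero *true* and the second *false*. Both are nondegenerate:

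- At the false zero, the Jacobian of (11) in $(\bar U,D)$ is diagonal. Its entries $b/v^2-1$ and $\kappa b/v^2-1$ are negative.
- At the true zero, $(\bar U,\Pi)$ are local coordinates, and the Jacobian in them is triangular with nonzero diagonal.

We reduce from positive one-in-three satisfiability, which is NP-complete [19]. The input is a set of triples of variables, and exactly one variable in each triple must be true.

Create one bus as above for each variable. Attach the following sensors, with their loads fixed at the lower limit:

- on each variable, a $+$ sensor with threshold $\alpha^*-\delta/2$;
- on each triple, with equal weights, a $+$ sensor with threshold $\alpha^*+\delta/6$ and a $-$ sensor with threshold $\alpha^*-\delta/2$.

Let $S$ be the number of sensors, and let $\eta=c_0/S$ for a small constant $c_0$. At variable bus $j$, (2) reads

$$F(U_j)=e_j,\qquad e_j=\sum_s\eta\lambda_{s,j}(U_j-U_s).\tag{12}$$

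Suppose every $U_j$ is within $\delta/100$ of a zero of $F$ in the maximum norm. A variable's sensor meets its threshold if that zero is true or false, and otherwise misses it by more than $\delta/10$. For a triple with $i$ true and $3-i$ false variables, $A^\pm$ is within $\delta/50$ of $\alpha^*\pm i\delta/3$. So both of its thresholds are met if $i=1$. Otherwise one of them is missed by more than $\delta/10$.

Take a $(1+\epsilon_0,\epsilon_0)$-feasible point. By Lemma 1 and (2), $U_j\in[\alpha,\beta]^2$ and $F(U_j)=O(c_0+\epsilon_0)$. By compactness, $U_j$ is within $\delta/100$ of a zero of $F$ when $c_0$ and $\epsilon_0$ are small. If also $\epsilon_0/\alpha<\delta/10$, Lemma 2 shows that these zeros form a one-in-three assignment.

Conversely, take a one-in-three assignment. Let $B$ be the product of the closed boxes of radius $\delta/100$ around the corresponding zeros. On $B$, every sensor has $A^\sigma\ge T$. Define $U_s^\sigma$ as the larger root of $U(A^\sigma-U)=q(T)$, and put

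$$U_s^{-\sigma}=A^{-\sigma}+\mu(A^\sigma-U_s^\sigma).$$

These voltages are continuous on $B$, lie in $[\alpha,2]$, and satisfy (6) with the prescribed sensor loads. In particular, $\|e_j\|_\infty\le2c_0$.

For small $c_0$, the local inverse of $F$ at the chosen zero sends $e_j$ into the $j$th box. This defines a continuous map from $B$ to itself. By Brouwer's theorem it has a fixed point. That point satisfies (12) and all voltage limits, so the instance is feasible. ∎
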